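\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\EXP}{\textsf{EXP}}
\newcommand{\NEXP}{\textsf{NEXP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\begin{document}

\title{The complexity of predicting steepest-descent augmentation for linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Steepest-descent augmentation solves a linear program by maximal steps that need not follow edges. We show that predicting which optimal solution it returns is \EXP-complete, even in the absence of ties, whereas the same question for the simplex method lies in \PSPACE. If ties may be broken freely, minimizing the number of iterations is \NEXP-complete, and it remains so with an exponential gap. The reason is that an iterate can hold exponentially many digits, which the scheme can use as the tape of a Turing machine.
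\end{abstract}

\section{Introduction}

Let $c \in \R^n$ be a rational objective, to be minimized over a rational polytope
\[
P=\{x\in\R^n \colon Ax=b,\ Bx\le d\}
\]
with $m$ inequalities. Circuit augmentation schemes move through $P$ along the following directions.

\begin{definition}[Circuits]
A nonzero $y\in\ker(A)$ is a circuit direction if no nonzero $y'\in\ker(A)$ satisfies $\operatorname{supp}(By')\subsetneq\operatorname{supp}(By)$. The circuits $\mathcal C(A,B)$ are the circuit directions with coprime integer entries.
\end{definition}

The \emph{steepest-descent} scheme of De Loera, Hemmecke, and Lee \cite{dhl} repeatedly takes a maximal step along a feasible circuit that minimizes $c^Ty/\|By\|_1$. Its number of steps is polynomial in the dimensions and in the circuit imbalance of the constraints \cite{env}. Borgwardt and Viss \cite{bv} implemented the scheme with one warm-started auxiliary linear program, and they extended it to steepest directions that are not circuits. In their experiments, the iteration count depended on the solver that chose among the steepest directions, and numerical stability was an issue on several problems.

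We ask how hard it is to predict what such an implementation will do. Which optimal solution will it return, how long will it take, and which choices among the steepest directions would make it fastest?

Questions of this kind have been studied for the simplex method. Disser and Skutella \cite{ds} showed that its path can encode \textsf{NP}-hard problems, and Adler, Papadimitriou, and Rubinstein \cite{apr} constructed a pivot rule whose path is \PSPACE-complete to predict. Fearnley and Savani \cite{fs} proved \PSPACE-completeness for both the path and the output of Dantzig's rule. Disser and Mosis \cite{dm} recently carried this hardness over to Wolfe's method, and online gradient descent can also encode \PSPACE{} computations \cite{crw}. For a pivot rule that works in polynomial space, \PSPACE{} is an upper bound too, because the current point is described by a basis.

The iterates of steepest descent need not be vertices, and we show that this raises the complexity. Predicting the output is \EXP-complete, so it unconditionally requires exponential time. Minimizing the number of steps over all ways of breaking ties is \NEXP-complete. The output can have exponentially many bits, and a single non-circuit step can shorten or lengthen a run exponentially. To our knowledge, no hardness result for predicting this scheme was known.

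Several ingredients come from earlier work. As in \cite{fs}, an exponential clock drives a computation. Our clock is an iterated tent map, which underlies the large shadows of Klee--Minty cubes \cite{ghot}. Black \cite{black} made steepest-edge rules follow such shadows by letting one direction dominate the norm, and we use the same device. The clock pushes a point with a moving convex set, as in Moreau's sweeping process \cite{moreau}. The encoding of stacks by digits is that of Siegelmann and Sontag \cite{ss}. Systems with freely chosen piecewise constant velocities are known to simulate Turing machines \cite{amp}. Our task is to obtain all velocities from one objective and one convex polytope.

Section~\ref{sec:runs} defines the runs of the scheme and gives upper bounds. In Section~\ref{sec:construction} we build a linear program whose runs carry out exponentially many prescribed projections (Theorem~\ref{thm:simulation}). Section~\ref{sec:results} draws the consequences for a single run (Section~\ref{sec:single}), for ties (Section~\ref{sec:ties}), and for numerical precision (Section~\ref{sec:precision}).

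\section{Steepest-descent Runs}\label{sec:runs}

An \emph{instance} consists of $A,b,B,d,c$ and a rational point $x^0\in P$. We write $L$ for its encoding length. A nonzero $y\in\ker(A)$ is \emph{feasible} at $x\in P$ if $B_iy\le0$ for all rows $i$ that are tight at $x$. Its \emph{steepness} is $-c^Ty/\|By\|_1$. A \emph{steepest direction} at a non-optimal point is a feasible direction of maximum steepness.

\begin{definition}[Runs]
A run is a sequence $x^0,\dots,x^K$ in which $x^K$ is optimal and each $x^{i+1}$ is the last point of $P$ on a ray from $x^i$ in a steepest direction. It is a circuit run if it uses only circuit directions. An instance is tie-free if it has exactly one run.
\end{definition}

We use two facts from \cite[Theorem 1 and its proof]{bv}.
\begin{itemize}
\item[(F1)] Every sequence of such steps has length at most $\dim(P)\cdot|\mathcal C(A,B)|\le m2^{m+1}$.
\item[(F2)] Every steepest direction is a nonnegative combination of circuits that are steepest directions at the same point.
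\end{itemize}

A \emph{selection rule} is a deterministic algorithm that, given the instance and the run so far, returns a steepest direction of encoding length $L^{O(1)}$ in time $2^{O(m)}L^{O(1)}$. An example is a non-cycling simplex method applied to the auxiliary program of \cite{bv}, with or without warm starts.

\begin{proposition}\label{prop:upper}
The run of any selection rule can be computed exactly in time $2^{O(m)}L^{O(1)}$. It is in \NEXP{} to decide whether some run, or some circuit run, has at most $K$ steps, where $K$ is given in binary.
\end{proposition}

\begin{proof}
Multiply $(B,d)$ by a common denominator, which does not affect the runs, and scale each direction $y^i$ to an integer vector. If row $r$ blocks the step, then
\[
x^{i+1}=x^i+\frac{d_r-B_rx^i}{B_ry^i}\,y^i .
\]
Thus the common denominator of the iterate gains $L^{O(1)}$ bits per step. As $P$ is bounded, the first claim follows from (F1). For circuit runs, guess the circuits and check each step.

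For general runs, guess the sets $I_0,\dots,I_{K'}$ of tight rows, where $K'\le\min(K,m2^{m+1})$. Compute
\[
\theta_i=\max\{-c^Ty\colon Ay=0,\ B_{I_i}y\le0,\ \|By\|_1\le1\}.
\]
Check that $\theta_{K'}=0$, and that $\theta_i>0$ and $I_{i+1}\not\subseteq I_i$ for $i<K'$. The last condition says that the step is nonzero and maximal. It remains to test whether $x^0$ extends to a sequence of points $x^i\in P$ with tight sets $I_i$ and
\[
-c^T(x^{i+1}-x^i)\ge\theta_i\|B(x^{i+1}-x^i)\|_1 .
\]
With auxiliary variables, this is a system of weak and strict linear inequalities of exponential size. Its feasibility is decidable in exponential time. \qed
\end{proof}

All instances constructed below have inequalities only. Passing to slack variables gives the same results in standard form with the ordinary $1$-norm, which is the setting of \cite{dhl}.

\section{Construction}\label{sec:construction}

We first describe a simple model of computation. A \emph{slab} is a set $S=\{z\in\R^p\colon\alpha\le f^Tz\le\beta\}$ with rational data, $\alpha\le\beta$, and $\|f\|_\infty=1$. Put
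\[
D(f)=\{w\colon \|w\|_1=f^Tw=1\}=\operatorname{conv}\{f_ie_i\colon |f_i|=1\}.
\]
If $f^Tz=\beta+\gamma$ with $\gamma>0$, then the points of $S$ nearest to $z$ in the $1$-norm form the set $z-\gamma D(f)$. If $f^Tz=\alpha-\gamma$, they form $z+\gamma D(f)$.

\begin{definition}[Slab Programs]
A slab program consists of a rational box $Q\subset\R^p$, $p\ge2$, and slabs $S_1,\dots,S_k$ with data $(f^j,\alpha_j,\beta_j)$. The coordinates are called registers, and $z_p$ is the alarm. We require that the range of $z_p$ in $Q$ is $[0,\frac12]$, that $S_{k-1}$ and $S_k$ are the hyperplanes $z_p-\frac12z_1=0$ and $z_p=0$, and that no other slab involves $z_p$.
\end{definition}

A \emph{round} replaces the current point by a nearest point of $S_1$, then by a nearest point of $S_2$, and so on up to $S_k$. An \emph{execution} is the sequence of points produced by successive rounds. It is \emph{pure} if every nonzero move uses a vertex of $D(f^j)$. A point $z^0\in Q$ with $z^0_p=0$ is \emph{admissible} if all executions from $z^0$ stay in $Q$. The alarm will let a program decide how long the corresponding run takes.

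Next we describe the clock. A \emph{tower} of height $h$ with input $u_0$ has variables $u=(u_1,\dots,u_h)$ and the $2h+1$ rows
\[
u_i-u_{i-1}\le0,\qquad u_i+u_{i-1}\le2^{h-i}\qquad(1\le i\le h),\qquad -u_h\le0 .
\]
These imply $0\le u_h\le\dots\le u_0\le2^{h-1}$. A feasible tower is \emph{taut} if, for each $i$, one of the two rows of level $i$ is tight. By induction on $i$, this means $u=U(u_0)$, where
\[
U_i(s)=\dist(s,2^{h-i}\Z).
\]
A \emph{piece} is a closed subinterval of $[0,2^{h-1}]$ between consecutive multiples of $\frac12$. On each piece, $U$ is affine with a slope $g\in\{\pm1\}^h$. The functional $\omega(u)=\sum_{i=1}^h2^{h-i}u_i$ will keep the tower taut. Dots denote components of directions.

\begin{lemma}\label{lem:tower}
Let $J$ be a piece with slope $g$, and let $s\in J$.
\begin{itemize}
\item[(a)] Every direction $(\dot u_0,\dot u)$ that is feasible for the tower at $(s,U(s))$ satisfies $\omega(\dot u-\dot u_0g)\le-\|\dot u-\dot u_0g\|_\infty$.
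\item[(b)] The line through $(s,U(s))$ with direction $(1,g)$ satisfies the tower rows exactly for $u_0\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $g_0=1$. The row with left-hand side $u_i-g_ig_{i-1}u_{i-1}$ is tight throughout $J$. Hence $a_i=g_ig_{i-1}\dot u_{i-1}-\dot u_i\ge0$. The differences $\Delta_i=\dot u_i-\dot u_0g_i$ satisfy $\Delta_0=0$ and $\Delta_i=\pm\Delta_{i-1}-a_i$, so $\Delta_i=-a_i+\sum_{l<i}\pm a_l$. Therefore
\[
\omega(\Delta)\le-\sum_l a_l\Big(2^{h-l}-\sum_{i>l}2^{h-i}\Big)=-\sum_la_l\le-\|\Delta\|_\infty .
\]
The same rows are tight on the whole line in (b), so every feasible point on it is taut. But $U_h=\dist(\cdot,\Z)$ is not affine on any interval larger than $J$. \qed
\end{proof}

Fix a slab program and integers $h\ge2$ and $\ell\ge1$. Choose an integer $R$ with $R>(4k+4)\dist((f^j)^Tz,[\alpha_j,\beta_j])$ for all $j$ and all $z\in Q$. Set
\begin{gather*}
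N=2^{h-1}-1,\qquad \phi_j=\frac j{2k+2},\\
G=2h+2\ell+5R+2,\qquad H=2^{h+2}kG,\qquad \eta=\frac1{4^{\ell+2}G}.
\end{gather*}
The variables are $x=(z,t,u^1,\dots,u^k,v)$. We call $t$ the time, the $u^j$ the \emph{clock towers}, and $v$ the \emph{delay tower}. The linear program, written as the maximization of $-c^Tx$, is
\begin{equation}\tag{sim}\label{lp}
\begin{aligned}
\max\ \ &Ht+G\sum_{j=1}^k\omega(u^j)+\eta G\big(\omega(v)-2^\ell v_0\big)\\
\text{s.t.}\ \ &0\le Ht\le HN\\
&u^j\text{ is a tower of height $h$ with input }t+\tfrac12-\phi_j&&\forall j\\
&\alpha_j-R(\tfrac12-u^j_h)\le (f^j)^Tz\le\beta_j+R(\tfrac12-u^j_h)&&\forall j\\
&z\in Q\\
&v\text{ is a tower of height $\ell$ with input }v_0=2^\ell z_p .
\end{aligned}
\end{equation}
The inputs are abbreviations and not additional variables. The box is described by $2p$ rows with coefficients $\pm1$, and \emph{every row of the delay tower is multiplied by $\eta$}. The feasible region is bounded. For a fixed program it has $2\ell+O(h)$ rows, and all entries have $O(h+\ell)$ bits.

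Since $|a+a'|+|a-a'|=2\max(|a|,|a'|)$, the norm of a direction $y$ is
\begin{equation}\label{eq:norm}
\|By\|_1=2H|\dot t|+\sum_j\nu(\dot t,\dot u^j)+2\sum_j\max\big(|(f^j)^T\dot z|,R|\dot u^j_h|\big)+2\|\dot z\|_1+\eta\,\nu(\dot v_0,\dot v).
\end{equation}
Here $\nu(\dot u_0,\dot u)=|\dot u_h|+2\sum_{i=1}^h\max(|\dot u_i|,|\dot u_{i-1}|)$ for a tower of height $h$. For $g\in\{\pm1\}^h$,
\begin{equation}\label{eq:nu}
\nu(\dot u_0,\dot u)\ge(2h+1)\big(|\dot u_0|-\|\dot u-\dot u_0g\|_\infty\big),
\end{equation}
with equality if $\dot u=\dot u_0g$.

When the clock towers are taut, $\frac12-u^j_h=\dist(t,\phi_j+\Z)$. Thus $z$ is confined to a widened copy of $S_j$, which shrinks to $S_j$ at the \emph{closing times} $\phi_j+\Z$. The \emph{window} of a closing time is the open interval of radius $1/(4k+4)$ around it. Windows are pairwise disjoint. By the choice of $R$, the rows of a slab can be tight only during its own windows. We say that a slab row \emph{presses} if it is tight and $t$ lies strictly before the center of the window. At most one row presses at any point. Define
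\[
W=\begin{cases}-R\,D(f^j)&\text{if the upper row of $S_j$ presses,}\\
R\,D(f^j)&\text{if the lower row of $S_j$ presses,}\\
\{0\}&\text{if no row presses.}\end{cases}
\]

\begin{lemma}\label{lem:steepest}
Let $x$ be feasible for \eqref{lp}, with $t<N$ and all towers taut. Suppose that $z+\lambda w\in Q$ for all $w\in W$ and small $\lambda>0$. Let $y(w)$ be the direction with $\dot t=1$ and $\dot z=w$ that keeps all towers taut. Then the steepest directions at $x$ are exactly the positive multiples of the $y(w)$, $w\in W$. Moreover, $y(w)$ is a circuit direction if and only if $w$ is a vertex of $W$.
\end{lemma}

\begin{proof}
Each $y(w)$ is feasible: a pressing row stays tight, and any other tight slab row belongs to a slab that is opening while $w=0$. Let $g^j$ be the $u^j$-component of $y(w)$. All $w\in W$ have the same norm $\rho=\|w\|_1\in\{0,R\}$. They also have the same alarm component $\pi=w_p$, because $D(f^{k-1})=D(f^k)=\{e_p\}$. The $v$-component of $y(w)$ is $2^\ell\pi g'$, where $g'$ is the slope of a piece containing $v_0$.

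Since $|(f^j)^Tw|\le R$, each maximum in \eqref{eq:norm} equals $R$ for $y(w)$. Hence all $y(w)$ have the same objective value and the same norm, and
\[
|-c^Ty(w)-H|\le 2^hkG+\tfrac R8\le\tfrac38H,\qquad
0\le\|By(w)\|_1-2H\le k(2h+1+5R)\le\tfrac18H .
\]
Their common steepness $\theta$ therefore lies in $[\frac14,1]$. Put $\Psi(y)=-c^Ty-\theta\|By\|_1$, so that $\Psi(y(w))=0$.

Let $y$ be a feasible direction with $\dot t=1$, and set
\[
E=\sum_j\|\dot u^j-g^j\|_\infty,\qquad E'=\|\dot v-\dot v_0g'\|_\infty,\qquad\delta=\|\dot z\|_1-\rho+RE .
\]
We claim that
\begin{equation}\label{eq:alarm}
\delta\ge0\qquad\text{and}\qquad|\dot z_p-\pi|\le\delta+RE .
\end{equation}
This is clear if no row presses. Otherwise assume by symmetry that the upper row of a slab with normal $f$ presses. Feasibility gives $f^T\dot z\le-R+RE$, so
\[
\delta\ge\sum_i\big(|\dot z_i|+f_i\dot z_i\big),
\]
and every summand is nonnegative. If $f_p=0$, then $\pi=0$ and $|\dot z_p|\le\delta$. If $f_p\ne0$, then $\pi=-R$ and $f=e_p+f_1e_1$ with $|f_1|\le\frac12$. In that case $|f_1\dot z_1|\le\delta$, and
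\[
-R+RE-\delta=-\|\dot z\|_1\le\dot z_p=f^T\dot z-f_1\dot z_1\le-R+RE+\delta .
\]
This proves \eqref{eq:alarm}.

We now compare $y$ with $y(w)$ term by term. By Lemma~\ref{lem:tower}(a), the clock towers lose at least $GE$ in the objective. By \eqref{eq:nu}, their rows save at most $(2h+1)E$ in the norm. The slab rows save at most $2RE$, and the box rows add exactly $2(\delta-RE)$. By Lemma~\ref{lem:tower}(a), \eqref{eq:nu}, and $G\ge2\ell+2$, the delay tower contributes at most $\psi(\dot z_p)-\eta E'$ to $\Psi(y)$, where
\[
\psi(s)=\eta2^\ell\Big(G\big(\omega(g')-2^\ell\big)s-\theta(2\ell+1)|s|\Big).
\]
It contributes exactly $\psi(\pi)$ to $\Psi(y(w))$. The Lipschitz constant of $\psi$ is at most $4^{\ell+1}\eta G=\frac14$. Using \eqref{eq:alarm}, we obtain
\begin{align*}
\Psi(y)&\le-GE+\theta(2h+1+2R)E-2\theta(\delta-RE)+\tfrac14(\delta+RE)-\eta E'\\
&\le-E-\tfrac14\delta-\eta E' .
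\end{align*}
So $\Psi(y)\le0$, and equality forces $E=E'=\delta=0$. Then $\|\dot z\|_1=\rho$, feasibility gives $\dot z\in W$, and $y=y(\dot z)$.

Suppose next that $y$ is feasible with $\dot t\le0$ and $\Psi(y)\ge0$. As $\Psi$ is superadditive, $\Psi(y(w)+\lambda y)\ge0$ for $\lambda>0$. For small $\lambda$, the case already treated gives $y(w)+\lambda y=(1+\lambda\dot t)\,y(w')$ with $w'\in W$. Comparing objective values yields $-c^Ty\le0$. Hence $\Psi(y)<0$, a contradiction. This identifies the steepest directions.

The map $w\mapsto y(w)$ is affine on $W$. The vertices of $W$ thus give the extreme rays of the cone of steepest directions, and these are circuit directions by (F2). Any other $w\in W$ is a proper convex combination of vertices. Since all the norms $\|By(\cdot)\|_1$ agree, no cancellation occurs in this combination. So the support of $By(w)$ contains that of $By(w')$ for a vertex $w'$. The box rows show that the containment is strict. \qed
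\end{proof}

\begin{theorem}\label{thm:simulation}
Let $z^0$ be admissible, and let $x^0$ be the point with registers $z^0$, time $0$, and all towers taut. The runs of \eqref{lp} from $x^0$ correspond bijectively to the executions of $N$ rounds from $z^0$, with circuit runs corresponding to pure executions. Along a run, the registers trace the polygonal path through the points of its execution. The run has at most $3kN+1$ steps if the alarm stays at $0$, and at least $2^\ell$ steps if the alarm reaches $\frac12$.
\end{theorem}

\begin{proof}
The point $x^0$ is feasible because time $0$ lies in no window. By Lemma~\ref{lem:tower}(b), a step along some $y(w)$ cannot carry the input of a tower beyond its current piece. So the towers stay taut as long as Lemma~\ref{lem:steepest} applies. The clock towers change pieces at the times $\phi_j+\frac12\Z$, which we call \emph{ticks}. There are $2kN$ ticks in $(0,N)$, and the only tick in a window is its center.

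We use induction over the closing times. Suppose that the run is at time $0$ or at a closing time, and that its registers hold the corresponding point $\bar z$ of an execution. Let $\tau<N$ be the next closing time, say of $S_j$. Before $\tau$, only a row of $S_j$ can press. If $\bar z\in S_j$, then none does. By Lemma~\ref{lem:steepest} the registers then rest, and the run moves from tick to tick until $\tau$.

Otherwise assume by symmetry that $(f^j)^T\bar z=\beta_j+\gamma$ with $\gamma>0$. The registers rest until time $\tau-\gamma/R$, which lies in the window of $\tau$. There the upper row of $S_j$ blocks the step and starts to press. Moving with any velocity $w\in W$ until $\tau$ leads to the nearest point $\bar z+\gamma w/R$, and every nearest point arises from exactly one $w$. These points lie in $Q$ by admissibility, so Lemma~\ref{lem:steepest} applies. During this \emph{push}, the pressing row stays tight, the registers stay in $Q$, and all other slabs are outside their windows. Only the delay tower can end a step before $\tau$. If $j\le k-2$, that tower rests and the push is one step, with a free choice of $w\in W$. If $j\ge k-1$, the push may take several steps, but $W$ is a singleton and Lemma~\ref{lem:steepest} gives the same register velocity each time. This completes the induction. After the last closing time, the registers rest until $t=N$.

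At that point $z_p=0$ and $v=0$. We check that it is optimal. For every feasible point, Lemma~\ref{lem:tower}(a) with $\dot u_0=0$ gives $\omega(u^j)\le\omega(U(t+\frac12-\phi_j))$. Also $\omega(v)\le2^\ell v_0$, since $0\le v_i\le v_0$. So the objective is at most
\[
Ht+G\sum_j\omega\big(U(t+\tfrac12-\phi_j)\big).
\]
This bound increases with $t$ because $H>2^hkG$, and the run attains it at $t=N$.

The only choices in a run are the velocities of the pushes. This gives the bijection, and Lemma~\ref{lem:steepest} identifies the circuit runs. If the alarm stays at $0$, every step ends at a tick, at the start of one of at most $kN$ pushes, or at time $N$. If the alarm reaches $\frac12$, then $v_0$ traverses all $2^\ell$ pieces of $[0,2^{\ell-1}]$, and no step covers more than one. \qed
\end{proof}

If $z^0$ is a vertex of $Q$, then $x^0$ is a vertex of the feasible region, since its tight rows determine first $z$ and $t$ and then the towers level by level.

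\section{Complexity Results}\label{sec:results}

It remains to write suitable slab programs. Let $\sigma(\xi)=\min(1,\max(0,\xi))$. A \emph{network} is a map $F\colon[0,1]^q\times[0,1]\to[0,1]^q$ given by a finite sequence of rational affine operations and applications of $\sigma$. We write $F(s,\lambda)$, and we call $F$ \emph{deterministic} if it does not use $\lambda$.

\begin{lemma}\label{lem:network}
For every network $F$ there is a slab program whose first $q$ registers have range $[0,1]$ and in which a round replaces their content $s$ by $F(s,\lambda)$. The only choice in a round is that of $\lambda\in[0,1]$, and the pure executions are those with every $\lambda\in\{0,1\}$. If $F$ is deterministic, there are no choices. Every $z^0\in Q$ with $z^0_p=0$ is admissible. The normals $f^j$ do not depend on the constant terms of the affine operations.
\end{lemma}

\begin{proof}
If all $|a_l|<1$, the unique nearest point of the hyperplane $z_i-\sum_{l\ne i}a_lz_l=\beta$ is obtained by the assignment $z_i\gets\beta+\sum_{l\neq i} a_lz_l$. For larger coefficients, take an integer $M>2\max_l|a_l|$. Assign $\frac2M\sum_la_lz_l$ to each of $M$ new registers, and then assign $\beta$ plus half of their sum to $z_i$. The slab $0\le z_i\le1$ performs $z_i\gets\sigma(z_i)$. To choose $\lambda$, if it is used, set two new registers to $0$ and project onto the hyperplane where their sum is $1$. The possible results are the pairs $(\lambda,1-\lambda)$, and the pure ones have $\lambda\in\{0,1\}$.

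Evaluate $F$ with new registers for each operation, copy the result to the first $q$ registers, and append the two alarm slabs. In each round, every auxiliary register is written before it is read. The values written to it are continuous functions of $(s,\lambda)$, so they lie in a bounded interval. Take this interval as its range in $Q$. \qed
\end{proof}

The next lemma is the simulation of Siegelmann and Sontag \cite{ss}, with an added test that catches fractional choices.

\begin{lemma}\label{lem:machine}
Fix a nondeterministic Turing machine that halts on all branches within $T(|X|)$ steps on input $X$. There are a constant $C$, networks $F_X$, and a point $s^0\in\{0,1\}^q$ with $s^0_1=0$ such that, for $N\ge C\,T(|X|)$, the iteration $s^{i}=F_X(s^{i-1},\lambda_i)$ has the following properties.
\begin{itemize}
\item[(a)] If $X$ is accepted, some $\lambda_1,\dots,\lambda_N\in\{0,1\}$ give $s^i_1=0$ for all $i\le N$.
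\item[(b)] If $X$ is not accepted, all $\lambda_1,\dots,\lambda_N\in[0,1]$ give $s^N_1=1$.
\end{itemize}
The network depends on $X$ only through one constant term in $[0,1]$ with $O(|X|)$ bits. It is deterministic if the machine is.
\end{lemma}

\begin{proof}
With constant overhead, replace the machine by one with $r$ binary stacks that reads one guessed bit per step. Its first transition writes the input on an empty stack, and its accepting and rejecting states are absorbing. Encode a stack $a_1a_2\dots a_l$, listed from the top, by $\xi=\sum_i(2a_i+1)4^{-i}\in[0,1)$. The values
\[
1-\sigma(4\xi),\qquad\sigma(4\xi)-\sigma(4\xi-2),\qquad\sigma(4\xi-2)
\]
are the indicators of an empty stack, of top symbol $0$, and of top symbol $1$. Pushing $a$ maps $\xi$ to $(\xi+2a+1)/4$, and popping $a$ maps it to $4\xi-2a-1$. Writing the input maps it to a constant. Each of these maps, and the identity, is affine and at most $3$ on $[0,1]$.

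The vector $s$ consists of a flag $s_1$, an indicator for each control state, and the $r$ stack codes. In $s^0$, only the indicator of the initial state is nonzero. The indicators of the two guesses are $\sigma(3\lambda-1)$ and $1-\sigma(3\lambda-1)$. A \emph{case} $e$ consists of a state, $r$ stack readings, and a guess. Let $\chi_e=\sigma(\Sigma_e-r-1)$, where $\Sigma_e$ is the sum of its $r+2$ indicators. The new indicator of a state is $\sigma(\sum\chi_e)$, summed over the cases leading to it. If case $e$ applies the map $O_e$ to a stack, the new code of that stack is
\[
\sigma\Big(\sum_e\sigma\big(O_e(\xi)-3+3\chi_e\big)\Big).
\]
If $s$ encodes a configuration and $\lambda\notin(\frac13,\frac23)$, then one $\chi_e$ is $1$ and the others are $0$. These formulas then perform one step exactly.

Finally, let
\begin{equation}\label{eq:mu}
\mu(\lambda)=\sigma(3\lambda)-\sigma(3\lambda-2).
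\end{equation}
This function takes values in $[0,1]$, vanishes at $0$ and $1$, and equals $1$ on $[\frac13,\frac23]$. The new flag is $\sigma(s_1+\iota+\mu(\lambda))$, where $\iota$ is the new indicator of the rejecting state. An accepting branch gives (a). In (b), either some $\lambda_i$ lies in $[\frac13,\frac23]$, or the simulation is exact and reaches the rejecting state. In both cases the flag becomes $1$ and stays there. For a deterministic machine, replace $\lambda$ by the constant $0$. \qed
\end{proof}

Given $X$, apply Lemma~\ref{lem:network} to $F_X$ and form \eqref{lp} with the least $h\ge2$ such that $N\ge C\,T(|X|)$. Start from the vertex $x^0$ whose first $q$ registers hold $s^0$ and whose other registers are at their lower bounds. We call this instance $\mathcal I(X,\ell)$. It can be written down in time polynomial in $|X|$, $h$, and $\ell$, and its first coordinate $x_1=z_1$ is the flag. The box $Q$ and the number $R$ can be chosen independently of $X$. Hence inputs of the same length give instances that differ only in the right-hand side $d$, on which the auxiliary program of \cite{bv} does not depend.

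\subsection{Predicting a Single Run}\label{sec:single}

\begin{theorem}\label{thm:exp}
For every selection rule, it is \EXP-complete to decide whether the solution returned by steepest descent has $x_1=0$. Hardness holds for tie-free instances that start at a vertex and return $x_1\in\{0,1\}$. The problem can be solved in time $2^{O(m)}L^{O(1)}$, but not in time $2^{o(m)}L^{O(1)}$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For a language in \EXP, take a deterministic machine with $T(|X|)=2^{|X|^{O(1)}}$. Then $h$ is polynomial in $|X|$. By Theorem~\ref{thm:simulation} and Lemmas~\ref{lem:network} and~\ref{lem:machine}, the instance $\mathcal I(X,1)$ has exactly one run. It ends with $x_1=0$ if $X$ is accepted and with $x_1=1$ otherwise.

By the time hierarchy theorem, some language is decidable in time $2^{O(|X|)}$ but not in time $O(2^{|X|})$. For this language, $m=O(|X|)$ and $L=|X|^{O(1)}$. This gives the lower bound. \qed
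\end{proof}

On the same instances, the inequality $x_1\le1$ becomes tight exactly if $X$ is rejected. So it is also \EXP-complete to decide whether a given inequality is ever tight. Furthermore, unless $\PSPACE=\EXP$, no algorithm with polynomial workspace can approximate the output of the scheme to within less than $\frac12$, however it represents or recomputes the iterates.

\subsection{Comparison of Tie-breaking Choices}\label{sec:ties}

In \cite{bv}, an interior point solver for the auxiliary program led to $171.1$ iterations on average, against $231.6$ for the dual simplex method. This suggests looking for a good choice among the steepest directions. Even a rough estimate of what the best choice achieves is hard to obtain.

\begin{theorem}\label{thm:nexp}
It is \NEXP-complete to decide whether an instance has a run with at most $K$ steps, and likewise for circuit runs. For every fixed $0<\varepsilon<\frac14$, it is \NEXP-hard to distinguish between the following cases:
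\begin{itemize}
\item[(a)] some circuit run has at most $2^{\varepsilon m}$ steps;
\item[(b)] every run has at least $2^{(1/2-\varepsilon)m}$ steps.
\end{itemize}
On tie-free instances, distinguishing (a) from (b) is \EXP-hard.
\end{theorem}

\begin{proof}
Membership is Proposition~\ref{prop:upper}. For a language in \NEXP, consider $\mathcal I(X,\ell)$. It has $m=2\ell+m_0$ rows, where $m_0=k(2h+3)+2p+3$ is polynomial in $|X|$. Take $\ell=m_0\lceil1/\varepsilon\rceil$, so that $m_0\le\varepsilon m$.

If $X$ is accepted, some pure execution keeps the flag at $0$, and hence keeps the alarm at $0$. By Theorem~\ref{thm:simulation}, the corresponding circuit run has at most $3kN+1\le2^{m_0}\le2^{\varepsilon m}$ steps. Otherwise the flag reaches $1$ in every execution, and the alarm reaches $\frac12$ in the same round. Every run then has at least $2^\ell\ge2^{(1/2-\varepsilon)m}$ steps. For the last claim, start from a deterministic machine. \qed
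\end{proof}

The effect of a non-circuit direction can be exponential, and it can go either way.

\begin{theorem}\label{thm:separation}
For every $\ell\ge1$ there are two instances with $2\ell+O(1)$ rows in which each run meets exactly one tie. The normalized steepest directions at that tie form a segment whose endpoints are circuit directions. In the first instance, either endpoint leads to at least $2^\ell$ steps, while every point in the middle third leads to $O(1)$ steps. In the second instance, the two bounds are exchanged.
\end{theorem}

\begin{proof}
Take $q=1$, $s^0=0$, and $h=2$, so that $N=1$. With $\mu$ as in \eqref{eq:mu}, apply Lemma~\ref{lem:network} to $F=1-\mu(\lambda)$ and to $F=\mu(\lambda)$. The only tie is the choice of $\lambda$. This is an affine parameter on the segment, since all $y(w)$ in Lemma~\ref{lem:steepest} have the same norm. The alarm rises to $\frac12F$, so Theorem~\ref{thm:simulation} gives both bounds. \qed
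\end{proof}

\subsection{Limits of an Exact Implementation}\label{sec:precision}

The growth of the numbers allowed by Proposition~\ref{prop:upper} does occur, and the scheme can amplify the last of those digits.

\begin{theorem}\label{thm:digits}
Let $h\ge2$ and $N=2^{h-1}-1$. For each of the following properties, there is a linear program with $O(h)$ rows and $O(h)$-bit entries that has it.
\begin{itemize}
\item[(a)] The unique run from a certain vertex returns a solution with $x_1=2^{-N}$.
\item[(b)] There are starting points $x^0(\xi)$, $\xi\in[0,1]$, which differ only in their first coordinate $\xi$ and have unique runs. For every $\xi$ there is a $\xi'$ with $|\xi-\xi'|\le2^{-N}$ such that the two returned values of $x_1$ differ by at least $\frac12$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:network} and Theorem~\ref{thm:simulation} with $q=\ell=1$. For (a), take $F(s)=s/2$ and $s^0=1$. For (b), take the tent map $F(s)=\sigma(2s)-\sigma(2s-1)$ and $s^0=\xi$. Its $N$-th iterate maps each interval $[i2^{-N},(i+1)2^{-N}]\subseteq[0,1]$ onto $[0,1]$. \qed
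\end{proof}

Part (b) separates the scheme from Euclidean gradient descent, with which it is compared in \cite{bv}. The Euclidean method follows the gradient flow of a convex function, so its output is a $1$-Lipschitz function of the starting point \cite{brezis}. With the norm $\|By\|_1$, the Lipschitz constant can be doubly exponential in the number of rows.

In summary, an implementation that stores its iterates as exact fractions needs exponential memory in the worst case, and one that rounds them may end at a distant optimal solution. These are worst-case statements, and we do not claim that they explain the numerical difficulties seen on the Netlib problems. By the bound of \cite{env}, runs as long as ours require an exponentially large circuit imbalance. We leave open whether the same behavior occurs in structured families that allow such an imbalance, such as generalized flows.

\end{document}
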